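# A short proof that density-calibrated networks know when they don't know

Claude

*Autonomous unpublished manuscript*

## Abstract

Meinke and Hein (2020) combine a classifier with two Gaussian mixtures and state an explicit distance from the training data beyond which its predictions are nearly uniform. Their proof uses a concavity argument and then estimates the root of a quadratic. We show that a single change of variable suffices. The printed distance lacks a factor $\sqrt2$ in one term, and we give a counterexample to the statement without it. We prove the corrected theorem in full generality, with a two-sided conclusion and a smaller coefficient for the distance between the centroids. Both coefficients in our bound are optimal.

## 1 Introduction

The confidence of a classifier is only useful as a safety signal if it drops on inputs which are unrelated to the training data. ReLU networks do not behave like this: under a mild condition their confidence tends to one along almost every ray (Hein et al., 2019). In the same paper it is shown that RBF networks are nearly uniform beyond an explicit distance from the data, and a comparable guarantee for neural networks is posed as an open problem.

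Meinke and Hein (2020) addressed this problem with Certified Certain Uncertainty (CCU), which damps the prediction of an arbitrary classifier using density estimates for an in- and an out-distribution. Later work controls the asymptotic confidence by Bayesian methods (Kristiadi et al., 2020; 2021) or by a discriminator with negative output weights (Meinke et al., 2022). Those results concern other models and do not yield the distance bound for CCU. The only proof of that bound which we know is the original one, and we know of no published correction, although we have not been able to consult the full text of the dissertation of Meinke (2023).

In this paper we give a simpler proof. Like Meinke and Hein, we compare one component from each mixture and use the triangle inequality. The difference is that we measure distance from the radius at which the narrower Gaussian catches up with the wider one. The offset between the two centroids then drops out of the estimate, and no quadratic has to be solved.

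The main theorem of Meinke and Hein (2020, Theorem 3.1) is false as printed, because a factor $\sqrt2$ is lost in the last line of its proof. What we prove is a strengthening of the theorem with this factor restored. Their certificate on balls and their experiments do not use the affected formula.

## 2 A model for classifiers calibrated by two Gaussian mixtures

We recall the CCU model. Let $d(\cdot,\cdot)$ be any metric on the input space, let $x_1,\dots,x_n$ be the training inputs, and let $M\ge2$ be the number of classes. The base classifier $\hat p(y|x,i)$ is an arbitrary probability distribution on $\{1,\dots,M\}$ for each $x$. For a prior ratio $\lambda>0$, the prediction is

$$
\hat p(y|x)=\frac{\hat p(y|x,i)\,\hat p(x|i)+\frac{\lambda}{M}\,\hat p(x|o)}{\hat p(x|i)+\lambda\,\hat p(x|o)},
\tag{1}
$$

where the in- and out-distribution are described by

$$
\hat p(x|i)=\sum_{k=1}^{K_i}\alpha_k\exp\Big(-\frac{d(x,\mu_k)^2}{2\sigma_k^2}\Big),\qquad
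\hat p(x|o)=\sum_{l=1}^{K_o}\beta_l\exp\Big(-\frac{d(x,\nu_l)^2}{2\theta_l^2}\Big).
\tag{2}
$$

The weights $\alpha_k,\beta_l$ and the widths $\sigma_k,\theta_l$ are positive. We assume nothing about normalization or about how the parameters were obtained. (The original sums start at $0$, while their parameters are indexed from $1$. We use $1$ throughout.)

## 3 Guarantees for nearly uniform confidence at large distance from the training data

**Theorem 3.1.** *Consider the model (1), (2) with $\min_l\theta_l>\max_k\sigma_k$, an input $z$, and $\epsilon>0$. Let $x_*$ be a training input closest to $z$, let $k^*$ minimize $d(z,\mu_k)/\sigma_k$, and let $l\in\{1,\dots,K_o\}$ be arbitrary. Write $\mu=\mu_{k^*}$, $\sigma=\sigma_{k^*}$, $\nu=\nu_l$, $\theta=\theta_l$ and*

$$
D=d(\mu,\nu),\qquad \Delta=\frac{\theta^2}{\sigma^2}-1,\qquad
B=\frac{M-1}{\lambda}\,\frac{\sum_k\alpha_k}{\beta_l},\qquad
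L=\max\Big\{0,\log\frac B\epsilon\Big\}.
$$

*Suppose that*

$$
d(z,x_*)\;\ge\; d(x_*,\mu)+\frac{\sigma}{\theta-\sigma}\,D+\theta\sqrt{\frac{2L}{\Delta}},
\tag{3}
$$

*which is the case whenever*

$$
d(z,x_*)\;\ge\; d(x_*,\mu)+\Big[\frac2\Delta+\frac1{\sqrt\Delta}\Big]D+\theta\sqrt{\frac{2L}{\Delta}}.
\tag{4}
$$

*Then every class $m$ satisfies*

$$
\frac{1-\epsilon}{M}\;\le\;\hat p(m|z)\;\le\;\frac{1+\epsilon}{M}.
$$

*Moreover, $\hat p(m|z)\to\frac1M$ as $\min_j d(z,x_j)\to\infty$.*

Appendix A contains the proof, whose idea is as follows. With $h=D/(\theta-\sigma)$, the ball of $h$ standard deviations around $\mu$ lies inside the ball of $h$ standard deviations around $\nu$. A point which is a distance $u$ further from $\mu$ is therefore $h+u/\sigma$ standard deviations from $\mu$, and at most $h+u/\theta$ standard deviations from $\nu$. The common summand $h$ can only increase the difference of the squares. So the ratio of the two Gaussians decays in $u$ at least as fast as if their centroids coincided.

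**Relation to the original statement.** Meinke and Hein use one particular index $l$, which is covered since ours is arbitrary. They claim the upper bound on $\hat p(m|z)$ under the condition

$$
d(z,x_*)\;\ge\; d(x_*,\mu)+\Big[\frac2\Delta+\frac1{\sqrt\Delta}\Big]D+\theta\sqrt{\frac{\log(B/\epsilon)}{\Delta}},
\tag{5}
$$

which is meaningful for $\epsilon\le B$. In their proof the last term arises as $\sqrt{\log(B/\epsilon)/a}$ with $a=\frac1{2\sigma^2}-\frac1{2\theta^2}=\frac{\Delta}{2\theta^2}$. Inserting this value of $a$ gives (4), not (5).

**Relation to the original proof.** Three parts of the original argument are no longer needed.

1. It differentiates $\xi\mapsto\frac{1+M\xi}{1+\xi}$ twice in order to bound this function by a tangent. We subtract $1/M$ from (1) instead, which also gives the lower bound. This way of reading (1) is used by Meinke et al. (2022, Section 2.1).
2. It expands the exponent into a quadratic inequality with four auxiliary constants and applies the root formula. After our substitution one only discards a nonnegative cross term.
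3. It splits the resulting radical into three terms and converts them back to the model parameters. We obtain (3) directly, and one further line compares it with (4).

The substitution behind the last two points is our contribution. The theorem also shows what remains true under the printed condition.

**Corollary 3.1.** *In the setting of Theorem 3.1, let $\epsilon\le B$ and assume (5) in place of (3). Then $|M\hat p(m|z)-1|\le\sqrt{B\epsilon}$ for every class $m$.*

We derive this in Appendix B.

## 4 Examples

**The factor $\sqrt2$ is necessary.** On the real line take $M=2$, $\lambda=1$ and the single training input $x_1=0$. Let $\hat p(x|i)$ and $\hat p(x|o)$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,4)$, and let the base classifier be the softmax of the logits $(x,0)$. Then $D=0$, $\Delta=3$ and $B=2$. For $\epsilon<2$, the point $z=\sqrt{\frac43\log\frac2\epsilon}$ satisfies (5) with equality, and

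$$
\frac{\hat p(z|i)}{\hat p(z|o)}=2e^{-3z^2/8}=\sqrt{2\epsilon}.
$$

For $\epsilon=\frac1{50}$ this ratio is $\frac15$. Also $z>2$, so that $\hat p(1|z,i)>\frac34$. Hence

$$
\hat p(1|z)>\frac{\frac34\cdot\frac15+\frac12}{\frac15+1}=\frac{13}{24}>0.51=\frac{1+\epsilon}{M},
$$

which contradicts the printed statement. As $\epsilon\to0$, the same example gives $M\hat p(1|z)-1\sim\sqrt{B\epsilon}$, so Corollary 3.1 is asymptotically tight.

**Both coefficients are optimal.** Placing the two centroids and the test point on a line shows that no other choice of coefficients in (5) gives a stronger result than Theorem 3.1.

**Proposition 4.1.** *Fix $M\ge2$, $0<\sigma<\theta$ and $c_1,c_2\ge0$. Suppose that, for all $\epsilon>0$ and all models with $K_i=K_o=1$ and widths $\sigma,\theta$, the condition*

$$
d(z,x_*)\ge d(x_*,\mu)+c_1D+c_2\sqrt L
$$

*implies $\max_m\hat p(m|z)\le\frac{1+\epsilon}M$. Then $c_1\ge\frac{\sigma}{\theta-\sigma}$ and $c_2\ge\theta\sqrt{2/\Delta}$.*

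The computation is in Appendix C. It is not used in the proof of Theorem 3.1.

## 5 Conclusion

The guarantee for CCU far from the training data reduces to one elementary fact: adding the same nonnegative amount to two numbers $s\ge t$ cannot decrease $s^2-t^2$. This gives a proof without calculus or the quadratic formula, for every metric and every base classifier. It also gives the best coefficients for a distance bound of the form proposed by Meinke and Hein.

## A Appendix - Proof of Theorem 3.1

*Proof.* Put $h=D/(\theta-\sigma)\ge0$ and write $d(z,\mu)=\sigma h+u$. Since $d(z,\mu)\ge d(z,x_*)-d(x_*,\mu)$, condition (3) gives $u\ge\theta\sqrt{2L/\Delta}\ge0$. Since $d(z,\nu)\le d(z,\mu)+D=\theta h+u$, we get

$$
\frac{d(z,\mu)^2}{\sigma^2}-\frac{d(z,\nu)^2}{\theta^2}
\;\ge\;\Big(h+\frac u\sigma\Big)^2-\Big(h+\frac u\theta\Big)^2
\;\ge\;\frac{u^2}{\sigma^2}-\frac{u^2}{\theta^2}
\;=\;\frac{\Delta u^2}{\theta^2}\;\ge\;2L.
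$$

By the choice of $k^*$, the largest exponential in $\hat p(z|i)$ is the one centered at $\mu$. The sum $\hat p(z|o)$ is at least its $l$-th term. As $|Mp-1|\le M-1$ for $p\in[0,1]$, equation (1) yields

$$
|M\hat p(m|z)-1|
=\frac{|M\hat p(m|z,i)-1|\;\hat p(z|i)}{\hat p(z|i)+\lambda\hat p(z|o)}
\;\le\;\frac{M-1}{\lambda}\,
\frac{\big(\sum_k\alpha_k\big)\,e^{-d(z,\mu)^2/(2\sigma^2)}}{\beta_l\,e^{-d(z,\nu)^2/(2\theta^2)}}
\;\le\;Be^{-L}\;\le\;\epsilon.
$$

This is the claimed bound. Condition (4) implies (3) because $\frac{\sigma}{\theta-\sigma}=\frac{1+\sqrt{1+\Delta}}{\Delta}\le\frac{2+\sqrt\Delta}{\Delta}$.

Finally, for fixed $\epsilon$ the right-hand side of (3) takes only finitely many values as $z$ varies. Thus (3) holds for all $z$ sufficiently far from the training set, which proves the limit. ∎

## B Appendix - Proof of Corollary 3.1

*Proof.* Let $\epsilon'=\sqrt{B\epsilon}$. Then $2\log(B/\epsilon')=\log(B/\epsilon)\ge0$, so (5) is condition (4) for $\epsilon'$. Apply Theorem 3.1 with $\epsilon'$. ∎

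## C Appendix - Proof of Proposition 4.1

*Proof.* Fix $D,L\ge0$ and $\lambda>0$. On the real line choose $n=1$, $x_1=\mu=0$, $\nu=-D$, $\alpha_1=\beta_1=1$, $\hat p(1|x,i)=1$ and $\epsilon=Be^{-L}$. The point $z=c_1D+c_2\sqrt L$ satisfies the assumed condition. With $E=\frac{z^2}{2\sigma^2}-\frac{(z+D)^2}{2\theta^2}$ we therefore have

$$
M\hat p(1|z)-1=\frac{Be^{-E}}{1+e^{-E}/\lambda}\;\le\;Be^{-L}.
$$

Neither $E$ nor $L$ depends on $\lambda$. Dividing by $B$ and letting $\lambda\to\infty$ gives $E\ge L$.

For $(D,L)=(1,0)$ this says $c_1/\sigma\ge(c_1+1)/\theta$, that is, $c_1\ge\sigma/(\theta-\sigma)$. For $(D,L)=(0,1)$ it says $c_2^2\Delta/(2\theta^2)\ge1$, that is, $c_2\ge\theta\sqrt{2/\Delta}$. ∎
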